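\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\HH}{\mathscr{H}}
\newcommand{\BB}{\mathscr{B}}
\newcommand{\FF}{\mathscr{F}}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}

\title{A short proof of strong convergence for a regularized algorithm for split variational inclusions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dey, Izuchukwu, Taiwo and Reich proposed a regularized forward-backward algorithm for split variational inclusions in real Hilbert spaces. We give a short, self-contained proof of their strong convergence theorem. It rests on one inequality, which is examined only at those steps where the distance to the desired solution decreases little or not at all. No net of regularized solutions, preliminary bound on the iterates, or lemma on recursive inequalities is needed. The proof also shows that the slow-variation condition on the regularization parameters can be omitted. We deduce the weak convergence of the unregularized algorithm, and specialize the results to split convex minimization and split variational inequalities.
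\end{abstract}

\section{Introduction}\label{sec:1}

Let $\HH_1$ and $\HH_2$ be real Hilbert spaces, and let $A:\HH_1\to\HH_2$ be a bounded linear operator with adjoint $A^*$. For $i=1,2$, consider mappings $\BB_i:\HH_i\to2^{\HH_i}$ and $f_i:\HH_i\to\HH_i$. The \emph{split variational inclusion} (SVI) asks for a point $x\in\HH_1$ with
\begin{equation}\label{SVI}
0\in\BB_1(x)+f_1(x)\qquad\text{and}\qquad 0\in\BB_2(Ax)+f_2(Ax).
\end{equation}
This problem is due to Moudafi \cite{Mou}, who gave a weakly convergent method for it. It contains the split variational inequality problem of Censor et al.\ \cite{CGR}. The case $f_1=f_2=0$ is treated by Byrne et al.\ \cite{BCGR} and by Hieu et al.\ \cite{HRAH}.

Write $\Omega$ for the set of solutions of \eqref{SVI}. A further mapping $\FF:\HH_1\to\HH_1$ singles out one of them, namely the point $u\in\Omega$ for which
\begin{equation}\label{VI}
\ip{\FF u}{x-u}\ge0\qquad\forall x\in\Omega.
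\end{equation}
To approximate $u$, Dey, Izuchukwu, Taiwo and Reich \cite{DITR} start from any $z_1\in\HH_1$ and put
\begin{equation}\label{alg}
z_{n+1}=J^{\BB_1}_{\lambda_n}\Big(z_n-\lambda_nf_1(z_n)-\lambda_nA^*\big(I-J^{\BB_2}_{\lambda_n}(I-\lambda_nf_2)\big)Az_n-\lambda_n\alpha_n\FF z_n\Big),
\end{equation}
where $J^{\BB}_\lambda=(I+\lambda\BB)^{-1}$. Their assumptions on the data, which we keep, are these:
\begin{itemize}
\item[(A1)] each $\BB_i$ is maximal monotone;
\item[(A2)] each $f_i$ is inverse strongly monotone, with constant $\tau_i>0$;
\item[(A3)] $\FF$ is strongly monotone with constant $\gamma>0$ and Lipschitz with constant $L\ge\gamma$;
\item[(A4)] $\Omega\ne\emptyset$.
\end{itemize}
Their main theorem \cite[Theorem 16]{DITR} states that $z_n\to u$ in norm, provided that
\begin{itemize}
\item[(B1)] $\alpha_n\in(0,1)$, $\alpha_n\to0$ and $\sum_n\alpha_n=\infty$;
\item[(B2)] $|\alpha_{n+1}-\alpha_n|/\alpha_n^2\to0$;
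\item[(B3)] $0<c<\lambda_n<\rho^{-1}\min\{\tau_1,\tau_2,\|A\|^{-2}\}$ for some constants $c$ and $\rho>2$.
\end{itemize}
The proof in \cite{DITR} rewrites \eqref{SVI} as a single inclusion and regularizes it by adding $\alpha\FF$. The regularized solutions $x_\alpha$ are shown to be bounded, to vary slowly with $\alpha$, and to converge to $u$. A lemma on recursive inequalities then gives $z_n-x_{\alpha_n}\to0$. Condition (B2) is what allows the iterates to keep up with the moving point $x_{\alpha_n}$.

We know of no other proof of this particular theorem, but there is a well-established second route to results of its kind. It is the theory of hybrid steepest descent and viscosity methods for strongly quasi-nonexpansive mappings (see, for example, \cite{YO,AK,CRZ}), in which no condition like (B2) appears. Along that route one first verifies that the unregularized steps are uniformly strongly quasi-nonexpansive and satisfy a demiclosedness condition. A contraction estimate then shows that the iterates are bounded. One usually finishes with Xu's recursive lemma \cite{Xu} and Maing\'e's division into two cases \cite{Mai}, or with the lemma of Saejung and Yotkaew \cite{SY}, which combines the two.

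The proof given here needs neither the net $\{x_\alpha\}$ nor the boundedness step, the recursive lemma and the division into cases. Given $\varepsilon>0$, we look only at the indices $n$ for which
\[
\|z_n-u\|^2-\|z_{n+1}-u\|^2\le\varepsilon\lambda_n\alpha_n .
\]
There are infinitely many of them, and every other step moves the iterate closer to $u$. Along these indices a single inequality, \eqref{key} below, bounds the iterates, forces the residuals to vanish, and gives $\limsup\gamma\|z_{n+1}-u\|^2\le\varepsilon$. Condition (B2) is never used, and (B3) can be relaxed to
\begin{itemize}
\item[(B3$'$)] $0<c\le\lambda_n\le\frac12\min\{\tau_1,\tau_2,\|A\|^{-2}\}$ for all $n$,
\end{itemize}
where $\|A\|^{-2}=\infty$ if $A=0$.

Several ingredients are borrowed. Comparing an iterate with the one that follows the last exceptional step is the device of Maing\'e \cite{Mai}, whose exceptional steps are those at which the distance increases. The use of a divergent series to produce steps of small decrease is classical for methods with diminishing step sizes. A related scalar principle appears in Barros et al.\ \cite[Lemma 3.1]{BBGS}. Our one-step estimate is a forward-backward computation of the kind made in \cite{DITR}, centered at $u$ instead of $x_{\alpha_n}$. The simplification comes from two choices: the threshold $\varepsilon\lambda_n\alpha_n$, which merges Maing\'e's two cases, and the use of strong monotonicity at $z_{n+1}$, which gives boundedness exactly where it is needed.

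Section \ref{sec:2} proves two standard facts about monotone mappings, and Section \ref{sec:3} derives the one-step estimate. The convergence theorem is proved in Section \ref{sec:4}. Section \ref{sec:5} records two special cases.

\section{Preliminaries}\label{sec:2}

Let $\HH$ be a real Hilbert space. A mapping $\BB:\HH\to2^{\HH}$ is \emph{monotone} if $\ip{v-w}{p-q}\ge0$ whenever $v\in\BB(p)$ and $w\in\BB(q)$. It is \emph{maximal monotone} if, in addition, it has no proper monotone extension. A mapping $f:\HH\to\HH$ is \emph{$\gamma$-strongly monotone} if $\ip{f(x)-f(y)}{x-y}\ge\gamma\|x-y\|^2$ for all $x,y$. It is \emph{$\tau$-inverse strongly monotone} if $\ip{f(x)-f(y)}{x-y}\ge\tau\|f(x)-f(y)\|^2$ for all $x,y$, and in that case it is monotone and $(1/\tau)$-Lipschitz.

The proof of the main theorem takes only the following for granted (see \cite{BC}): the weak sequential compactness of closed balls, the basic properties of the metric projection $P_C$ onto a nonempty closed convex set $C$, Banach's contraction principle, and Minty's theorem. The last of these says that the resolvents $J^{\BB}_\lambda$, $\lambda>0$, of a maximal monotone mapping are single-valued and everywhere defined, so it is already needed to make sense of \eqref{alg}.

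In the next two lemmas $\BB$ is maximal monotone and $f$ is $\tau$-inverse strongly monotone. Both lemmas are known. For the first, compare Svaiter \cite[Lemma 2.8]{Sva}; the second is Minty's classical argument.

\begin{lemma}\label{lem:three}
If $v\in\BB(p)+f(x)$ and $w\in\BB(q)+f(q)$, then
\[
\ip{v-w}{p-q}\ge-\frac{\|p-x\|^2}{4\tau}.
\]
\end{lemma}

\begin{proof}
Put $g=f(x)-f(q)$. By the monotonicity of $\BB$, the left-hand side is at least
\[
\ip{g}{p-q}=\ip{g}{x-q}+\ip{g}{p-x}\ge\tau\|g\|^2-\|g\|\,\|p-x\|\ge-\frac{\|p-x\|^2}{4\tau}.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:closed}
The set $Z=\{p:0\in\BB(p)+f(p)\}$ is closed and convex. If $v_k\in\BB(p_k)+f(x_k)$, $v_k\to0$, $p_k-x_k\to0$ and $p_k\rightharpoonup\bar p$, then $\bar p\in Z$.
\end{lemma}

\begin{proof}
Let $Z'$ be the set of all $p$ such that $\ip{w}{p-q}\le0$ whenever $w\in\BB(q)+f(q)$. This set is closed and convex, and by Lemma \ref{lem:three} it contains $Z$ and $\bar p$. So it suffices to show that $Z'\subset Z$. Given $p\in Z'$, put
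\[
q=J^{\BB}_{\tau/2}\big(p-\tfrac\tau2f(p)\big),\qquad w=\tfrac2\tau(p-q)-f(p)+f(q)\in\BB(q)+f(q).
\]
Since $f$ is $(1/\tau)$-Lipschitz, $0\ge\ip{w}{p-q}\ge\frac1\tau\|p-q\|^2$. Hence $q=p$ and $w=0$, so $p\in Z$.
\end{proof}

\section{Properties of a single step}\label{sec:3}

For a sequence $\{z_n\}$ generated by \eqref{alg}, we write
\[
y_n=J^{\BB_2}_{\lambda_n}(I-\lambda_nf_2)Az_n,\qquad r_n=Az_n-y_n,\qquad d_n=z_{n+1}-z_n,\qquad\beta_n=\lambda_n\alpha_n .
\]
By the definition of the two resolvents,
\begin{align}
-d_n/\lambda_n-A^*r_n-\alpha_n\FF z_n&\in\BB_1(z_{n+1})+f_1(z_n),\label{inc1}\\
r_n/\lambda_n&\in\BB_2(y_n)+f_2(Az_n).\label{inc2}
\end{align}

\begin{lemma}\label{lem:step}
Assume {\rm(A1)}, {\rm(A2)} and {\rm(B3$'$)}. Let $u$ be any point of $\Omega$, and put $s_n=\|z_n-u\|^2$. Then, for every $n$,
\begin{equation}\label{step}
s_n-s_{n+1}\ge\tfrac14\|d_n\|^2+\tfrac{3c}4\|r_n\|^2+2\beta_n\ip{\FF z_n}{z_{n+1}-u}.
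\end{equation}
\end{lemma}

\begin{proof}
Apply Lemma \ref{lem:three} to \eqref{inc1} with $(q,w)=(u,0)$, and to \eqref{inc2} with $(q,w)=(Au,0)$. After multiplying by $\lambda_n$ and using $\lambda_n\le\tau_i/2$, we have
\[
\ip{-d_n-\lambda_nA^*r_n-\beta_n\FF z_n}{z_{n+1}-u}\ge-\tfrac18\|d_n\|^2,\qquad
\ip{r_n}{y_n-Au}\ge-\tfrac18\|r_n\|^2 .
\]
Since $s_n-s_{n+1}=\|d_n\|^2-2\ip{d_n}{z_{n+1}-u}$, the first inequality gives
\begin{equation}\label{half}
s_n-s_{n+1}\ge\tfrac34\|d_n\|^2+2\lambda_n\ip{r_n}{Az_{n+1}-Au}+2\beta_n\ip{\FF z_n}{z_{n+1}-u}.
\end{equation}
Since $Az_{n+1}=y_n+r_n+Ad_n$, the second gives
\[
2\ip{r_n}{Az_{n+1}-Au}\ge\tfrac74\|r_n\|^2+2\ip{r_n}{Ad_n}\ge\tfrac34\|r_n\|^2-\|A\|^2\|d_n\|^2 .
\]
Insert this into \eqref{half}, and use $\lambda_n\ge c$ and $\lambda_n\|A\|^2\le\frac12$.
\end{proof}

\section{Convergence of the algorithm}\label{sec:4}

Since (B3) implies (B3$'$), the following theorem contains \cite[Theorem 16]{DITR}.

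\begin{theorem}\label{thm:main}
Assume {\rm(A1)--(A4)}, {\rm(B1)} and {\rm(B3$'$)}. Then \eqref{VI} has exactly one solution $u\in\Omega$, and for every $z_1\in\HH_1$ the iterates \eqref{alg} converge to $u$ in norm.
\end{theorem}

\begin{proof}
By Lemma \ref{lem:closed}, the nonempty set $\Omega$ is closed and convex. The solutions of \eqref{VI} are the fixed points of $P_\Omega(I-\gamma L^{-2}\FF)$, which by (A3) is a contraction with constant $(1-\gamma^2/L^2)^{1/2}$. So there is exactly one solution $u$. Put $s_n=\|z_n-u\|^2$, and note that $\beta_n>0$, $\beta_n\to0$ and $\sum_n\beta_n=\infty$.

Fix $\varepsilon>0$ and let
\[
N=\{n:\ s_n-s_{n+1}\le\varepsilon\beta_n\}.
\]
This set is infinite, since otherwise summation would give $s_n\to-\infty$. For $n\notin N$ we have $s_{n+1}<s_n$. Hence, if $m>\min N$ and $n$ is the largest element of $N$ smaller than $m$, then $s_m\le s_{n+1}$. This $n$ tends to infinity with $m$, so
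\begin{equation}\label{reduce}
\limsup_{m\to\infty}s_m\le\limsup_{n\in N,\ n\to\infty}s_{n+1}.
\end{equation}

Adding and subtracting $\FF z_{n+1}$, we get from (A3) that
\[
2\ip{\FF z_n-\FF u}{z_{n+1}-u}\ge2\gamma s_{n+1}-2L\|d_n\|\sqrt{s_{n+1}}\ge\gamma s_{n+1}-\frac{L^2}{\gamma}\|d_n\|^2 .
\]
Therefore, for all $n\in N$ so large that $\beta_nL^2/\gamma\le\frac18$, Lemma \ref{lem:step} yields
\begin{equation}\label{key}
\tfrac18\|d_n\|^2+\tfrac{3c}4\|r_n\|^2\le\beta_n\Big[\varepsilon-\gamma\|z_{n+1}-u\|^2-2\ip{\FF u}{z_{n+1}-u}\Big].
\end{equation}

From now on, $n\to\infty$ within $N$. The bracket in \eqref{key} is nonnegative, so $z_{n+1}$ stays bounded. Then the bracket is bounded too, and \eqref{key} gives $d_n\to0$ and $r_n\to0$. In particular, $z_n$ and $\FF z_n$ stay bounded, and the left-hand sides of \eqref{inc1} and \eqref{inc2} tend to zero.

If $z_{n+1}\rightharpoonup x$ along a subsequence of $N$, then $y_n=Az_{n+1}-Ad_n-r_n\rightharpoonup Ax$ along it. Lemma \ref{lem:closed}, applied to \eqref{inc1} and to \eqref{inc2}, shows that $x\in\Omega$, and so $\ip{\FF u}{x-u}\ge0$ by \eqref{VI}. By weak sequential compactness,
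\[
\liminf_{n\in N,\ n\to\infty}\ip{\FF u}{z_{n+1}-u}\ge0 .
\]
As the bracket in \eqref{key} is nonnegative, the right-hand side of \eqref{reduce} is therefore at most $\varepsilon/\gamma$. Since $\varepsilon$ was arbitrary, $s_m\to0$.
\end{proof}

\begin{remark}
Theorem \ref{thm:main} admits the usual choice $\alpha_n=1/(n+1)$, which (B2) excludes.
\end{remark}

\begin{remark}
Avoiding the net $\{x_\alpha\}$ also settles a point concerning variable step sizes. In the version of \cite{DITR} cited here, $x_\alpha$ is the zero of
\[
\BB_1+f_1+A^*\big(I-J^{\BB_2}_\lambda(I-\lambda f_2)\big)A+\alpha\FF
\]
for one fixed $\lambda$, whereas \eqref{alg} has $\lambda_n$ in that position. The dependence on $\lambda$ is not negligible. If $\HH_1=\HH_2=\mathbb R$, $A=\BB_2=I$, $\BB_1=f_1=f_2=0$ and $\FF x=x-1$, then the zero is $\alpha/(\alpha+\frac{\lambda}{1+\lambda})$. Let $\alpha_n=(n+1)^{-1/2}$, and let $\lambda_n$ alternate between $\frac13$ and $\frac14$. Consecutive zeros are then $(1+o(1))\alpha_n$ apart, while the argument in \cite{DITR} uses a bound of order $o(\alpha_n)$. In the proof above the reference point $u$ does not depend on $\lambda_n$, so the step sizes may vary freely within (B3$'$).
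\end{remark}

Lemma \ref{lem:step} also gives the weak convergence result \cite[Corollary 17]{DITR}.

\begin{corollary}\label{cor:weak}
Assume {\rm(A1)}, {\rm(A2)}, {\rm(A4)} and {\rm(B3$'$)}, and take $\alpha_n=0$ for all $n$. Then the iterates \eqref{alg} converge weakly to a point of $\Omega$.
\end{corollary}

\begin{proof}
By \eqref{step}, the sequence $\{\|z_n-u\|\}$ is nonincreasing for each $u\in\Omega$, and $d_n\to0$, $r_n\to0$. As above, Lemma \ref{lem:closed} places all weak sequential cluster points of $\{z_n\}$ in $\Omega$. We finish with Opial's argument. If $x$ and $x'$ are two such points, then $\|z_n-x\|^2-\|z_n-x'\|^2$ converges, and hence so does $\ip{z_n}{x-x'}$. Thus $\ip{x}{x-x'}=\ip{x'}{x-x'}$, that is, $x=x'$. The bounded sequence $\{z_n\}$ therefore converges weakly.
\end{proof}

\section{Applications}\label{sec:5}

Condition (B2) can likewise be dropped in the two applications given in \cite{DITR}. In both, we assume (A3), (B1) and (B3$'$), and that the split problem has a solution. The facts from convex analysis used below can be found in \cite{BC}.

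\subsection{Split convex minimization problem}

For $i=1,2$, let $g_i:\HH_i\to\mathbb R\cup\{+\infty\}$ be proper, convex and lower semicontinuous, and let $h_i:\HH_i\to\mathbb R$ be convex with an $L_i$-Lipschitz gradient, where $L_i>0$. We seek a minimizer $x$ of $g_1+h_1$ such that $Ax$ minimizes $g_2+h_2$. This is \eqref{SVI} with $\BB_i=\partial g_i$ and $f_i=\nabla h_i$. Each $\partial g_i$ is maximal monotone, and each $\nabla h_i$ is $(1/L_i)$-inverse strongly monotone by the Baillon--Haddad theorem. So Theorem \ref{thm:main} applies with $\tau_i=1/L_i$, and the iterates \eqref{alg} converge in norm to the solution selected by \eqref{VI}.

\subsection{Split variational inequality problem}

Let $C\subset\HH_1$ and $Q\subset\HH_2$ be nonempty, closed and convex, and let $f_1,f_2$ satisfy (A2). We seek $x\in C$ with $Ax\in Q$ such that
\[
\ip{f_1(x)}{x'-x}\ge0\quad\forall x'\in C,\qquad\ip{f_2(Ax)}{y-Ax}\ge0\quad\forall y\in Q.
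\]
This is \eqref{SVI} with $\BB_1$ and $\BB_2$ the normal cone mappings of $C$ and $Q$. They are maximal monotone, with resolvents $P_C$ and $P_Q$. By Theorem \ref{thm:main}, the iterates
\[
z_{n+1}=P_C\Big(z_n-\lambda_nf_1(z_n)-\lambda_nA^*\big(I-P_Q(I-\lambda_nf_2)\big)Az_n-\lambda_n\alpha_n\FF z_n\Big)
\]
converge in norm to the solution selected by \eqref{VI}.

\end{document}
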